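\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\angles}[1]{\langle #1 \rangle_\pi}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title[Convexity of the i-SIR asymptotic variance]{A short proof of the convexity of the asymptotic variance of iterated sampling importance resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

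\begin{document}

\begin{abstract}
Iterated sampling importance resampling (i-SIR) is a Markov chain which selects its next state from a pool consisting of the current state and a number of independent proposals. Laitinen and Vihola showed that its asymptotic variance is strictly convex and decreasing in the pool size, which may be fractional, and bounded the variance from both sides. We give a short, self-contained proof of their theorem. The key observation is that the Dirichlet form of the i-SIR with $n$ proposals is the expected maximum of $n$ i.i.d.\ random variables whose law does not depend on $n$. The theorem then follows from the Cauchy--Schwarz inequality. The same argument shows that the asymptotic variance is strictly log-convex.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Suppose that we wish to compute an expectation
$$
\pi(f)=\int_\X f(x)\,\pi(\ud x),
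$$
and can simulate from a proposal distribution $q$ which dominates the target $\pi$. Importance sampling does this by weighting draws from $q$ with $w=\ud\pi/\ud q$. The iterated sampling importance resampling (i-SIR) algorithm \cite{tjelmeland,andrieu-doucet-holenstein} builds a Markov chain from such draws: at each step, it pools the current state with $N-1$ new proposals and selects one member of the pool according to the weights. Its uniform ergodicity for bounded $w$ was established in \cite{andrieu-lee-vihola}, and the exact rate for diffuse targets was found in \cite{bertholom-douc-roueff}.

A larger pool costs more, so it is useful to know what is gained by enlarging it. Laitinen and Vihola \cite[Theorem 4]{laitinen-vihola} proved that the returns are positive but diminishing: the asymptotic variance is strictly decreasing and strictly convex in the pool size. This is the structural result behind their adaptive choice of $N$, and we are not aware of a proof other than theirs. They expand the first and second differences of the lag-one covariances in $N$, and determine the signs by repeated symmetrisation and Sedrakyan's inequality. They then pass to the asymptotic variance by a variational formula, as in \cite{caracciolo-pelissetto-sokal,andrieu-vihola}, with a further argument for strictness.

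We keep this two-step plan, but carry out both steps differently. After recalling the algorithm (Section \ref{sec:isir}) and stating the theorem (Section \ref{sec:properties}), we write the Dirichlet form of the i-SIR as an expected maximum of i.i.d.\ variables (Section \ref{sec:dirichlet}). Its monotonicity and concavity in $N$ can be read off from this formula. In Section \ref{sec:asvar}, we use the Dirichlet principle for the \emph{reciprocal} of the variance, which gives all the claims together, strictness included. Section \ref{sec:discussion} compares the two proofs. No result on the i-SIR is assumed.

\section{The i-SIR algorithm}\label{sec:isir}

Let $\pi\ll q$ be probability measures on a measurable space $\X$, with or without atoms, and let $w:\X\to[0,\infty)$ be a version of $\ud\pi/\ud q$.\footnote{Thus $q(w)=1$, as in \cite[Appendix A]{laitinen-vihola}. Rescaling $w$ does not change the algorithm, but the upper bound in Theorem \ref{thm:main} refers to this normalisation.} The chain moves in $\Sp=\{w>0\}$, which has $\pi(\Sp)=1$. Let $Y_1,Y_2,\ldots$ be independent draws from $q$, and put $S_n=\sum_{i=1}^n w(Y_i)$, with $S_0=0$. The i-SIR with $n\ge0$ proposals, or pool size $N=n+1$, has the transition probability
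$$
P_{n+1}(x,A)=\E\bigg[\frac{w(x)\mathbf{1}_A(x)+\sum_{i=1}^n w(Y_i)\mathbf{1}_A(Y_i)}{w(x)+S_n}\bigg],\qquad x\in\Sp.
$$
In particular, $P_1$ is the identity. The continuous relaxation of \cite{laitinen-vihola} interpolates linearly between integer pool sizes:
\begin{equation}\label{eq:relaxation}
P_\lambda=(\floor{\lambda}+1-\lambda)P_{\floor{\lambda}}+(\lambda-\floor{\lambda})P_{\floor{\lambda}+1},\qquad\lambda\ge1.
\end{equation}

For $n\ge1$, the $n$ proposals contribute equally to $P_{n+1}$. Because $w(y)q(\ud y)=\pi(\ud y)$, this gives
\begin{equation}\label{eq:kernel}
P_{n+1}(x,\ud y)=r_n(x)\delta_x(\ud y)+k_n(x,y)\pi(\ud y),\qquad
k_n(x,y)=\E\bigg[\frac{n}{w(x)+w(y)+S_{n-1}}\bigg],
\end{equation}
where $r_n(x)=\E[w(x)/(w(x)+S_n)]$. This form of the kernel also appears in \cite[equation (9)]{bertholom-douc-roueff}. As $k_n$ is symmetric, every $P_\lambda$ is $\pi$-reversible.

\section{Properties of the i-SIR}\label{sec:properties}

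We work under the same condition as \cite{laitinen-vihola}.

\begin{assumption}\label{a:bounded}
The weights satisfy $\hat w=\sup_{x\in\X}w(x)<\infty$.
\end{assumption}

\begin{definition}
Let $(X_k)_{k\ge0}$ be the Markov chain with transition probability $P_\lambda$ and $X_0\sim\pi$. For $f\in L^2(\pi)$, its asymptotic variance is
$$
\var(P_\lambda,f)=\var_\pi(f)+2\sum_{k=1}^\infty\cov\big(f(X_0),f(X_k)\big).
$$
\end{definition}

\begin{theorem}[Laitinen and Vihola {\cite[Theorem 4]{laitinen-vihola}}]\label{thm:main}
Suppose that Assumption \ref{a:bounded} holds, and let $f\in L^2(\pi)$ have $\var_\pi(f)>0$. Then
\begin{enumerate}[(i)]
\item\label{item:bounds} $\var_\pi(f)\le\var(P_\lambda,f)\le\dfrac{4\hat w+\lambda-1}{\lambda-1}\var_\pi(f)$ for every $\lambda>1$;
\item\label{item:convex} $\lambda\mapsto\var(P_\lambda,f)$ is strictly decreasing and strictly convex on $(1,\infty)$.
\end{enumerate}
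\end{theorem}

The proof, which includes the convergence of the series, is in Section \ref{sec:asvar}. It rests on the two lemmas of the next section.

\section{Concavity and monotonicity of i-SIR Dirichlet forms}\label{sec:dirichlet}

Write $\angles{f|g}=\pi(fg)$ and $\|g\|_\pi^2=\pi(g^2)$, and let $L_0^2(\pi)$ be the space of $g\in L^2(\pi)$ with $\pi(g)=0$. By reversibility, $P_\lambda$ is a self-adjoint contraction on $L_0^2(\pi)$. Its Dirichlet form is $\D_\lambda(g)=\angles{g|(I-P_\lambda)g}$. We have $\D_1=0$ and, by \eqref{eq:kernel},
\begin{equation}\label{eq:dirichlet}
\D_{n+1}(g)=\frac12\iint\big(g(x)-g(y)\big)^2k_n(x,y)\,\pi(\ud x)\pi(\ud y),\qquad n\ge1.
\end{equation}

\subsection{Representation as an expected maximum}

\begin{lemma}\label{lemma:maximum}
Let $g\in L_0^2(\pi)$ be non-zero. There are i.i.d.\ random variables $U_1,U_2,\ldots$, which take values in $[0,\|g\|_\pi^2]$ and are not almost surely constant, such that
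$$
\D_{n+1}(g)=\E\big[\max\{U_1,\ldots,U_n\}\big]\qquad\text{for all }n\ge1.
$$
\end{lemma}

\begin{proof}
For $t\in[0,\infty)$, define
$$
\phi(t)=q(e^{-tw}),\qquad m(t)=\pi(e^{-tw})=-\phi'(t),\qquad v(t)=\min_{c\in\R}\pi\big(e^{-tw}(g-c)^2\big),
$$
and set $v(\infty)=0$. Then $v(0)=\|g\|_\pi^2$, and $v$ is strictly decreasing. Indeed, if $s<t<\infty$ and $c$ is the minimiser at $s$, then $v(t)\le\pi(e^{-tw}(g-c)^2)<v(s)$, because $w>0$ $\pi$-almost surely and $g$ is not constant.

The variance of $g$ under the probability measure $\pi_t(\ud x)=e^{-tw(x)}\pi(\ud x)/m(t)$ is $v(t)/m(t)$, and so
$$
\frac12\iint\big(g(x)-g(y)\big)^2e^{-tw(x)}e^{-tw(y)}\,\pi(\ud x)\pi(\ud y)=m(t)v(t).
$$
On the other hand, the identity $1/a=\int_0^\infty e^{-ta}\,\ud t$ and the independence of the proposals give
$$
k_n(x,y)=\int_0^\infty n\phi(t)^{n-1}e^{-tw(x)}e^{-tw(y)}\,\ud t.
$$
Inserting this in \eqref{eq:dirichlet}, we obtain by Tonelli's theorem
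\begin{equation}\label{eq:mixture}
\D_{n+1}(g)=\int_0^\infty v(t)\,n\phi(t)^{n-1}m(t)\,\ud t.
\end{equation}

Let $T_1,T_2,\ldots$ be i.i.d.\ on $(0,\infty]$ with $\P(T_i>t)=\phi(t)$. The minimum of the first $n$ of them has survival function $\phi^n$, and hence density $n\phi^{n-1}m$ on $(0,\infty)$. Since $v$ is decreasing and $v(\infty)=0$, equation \eqref{eq:mixture} says that
$$
\D_{n+1}(g)=\E\Big[v\Big(\min_{i\le n}T_i\Big)\Big]=\E\Big[\max_{i\le n}v(T_i)\Big].
$$
Take $U_i=v(T_i)$. It is not almost surely constant, because $v$ is strictly decreasing and $T_i$ has the positive density $m$ on $(0,\infty)$.
\end{proof}

\begin{remark}\label{rem:race}
The $T_i$ have a simple meaning, which is not needed in the proofs. Give each member $y$ of the pool an independent exponential clock of rate $w(y)$. Selecting the member whose clock rings first is the same as selecting according to the weights; this is the familiar exponential race \cite{maddison}, used for importance resampling in \cite{theis-ahmed}. Then $T_i$ is the ringing time of the $i$th proposal. Given that the earliest proposal rings at time $t$, it has law $\pi_t$ whatever the value of $n$, and it replaces the current state $x$ with probability $e^{-tw(x)}$. This conditional transition has Dirichlet form $v(t)$.
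\end{remark}

\subsection{Properties for the continuous relaxation}

\begin{lemma}\label{lemma:concave}
Let $g\in L_0^2(\pi)$ be non-zero. Then $\lambda\mapsto\D_\lambda(g)$ is concave and strictly increasing on $[1,\infty)$. Under Assumption \ref{a:bounded}, moreover,
\begin{equation}\label{eq:gap}
\rho_\lambda\|g\|_\pi^2\le\D_\lambda(g)\le\|g\|_\pi^2,\qquad\text{where}\quad\rho_\lambda=\frac{\lambda-1}{2\hat w+\lambda-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $U_1$. By Lemma \ref{lemma:maximum},
\begin{equation}\label{eq:moments}
\D_{n+1}(g)=\int_0^{\|g\|_\pi^2}\big(1-F(u)^n\big)\,\ud u,
\end{equation}
which also holds for $n=0$ with $0^0=1$. By \eqref{eq:relaxation}, $\lambda\mapsto\D_\lambda(g)$ is therefore affine on $[n+1,n+2]$, with slope $\int_0^{\|g\|_\pi^2}F(u)^n(1-F(u))\,\ud u$. These slopes are non-increasing in $n$. They are positive, because $U_1$ is not constant and so $0<F<1$ on some interval. This proves the first claim.

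The upper bound in \eqref{eq:gap} is clear from \eqref{eq:moments}. For the lower bound we use Jensen's inequality, as in \cite{andrieu-lee-vihola}. Since $\E[S_{n-1}]=n-1$, it gives $k_n\ge n/(2\hat w+n-1)$. Hence \eqref{eq:dirichlet} yields
$$
\D_N(g)\ge\frac{N-1}{2\hat w+\lambda-1}\|g\|_\pi^2\qquad\text{for all integers }1\le N\le\lambda+1,
$$
the case $N=1$ being trivial. Now average over $N=\floor{\lambda}$ and $N=\floor{\lambda}+1$ with the weights in \eqref{eq:relaxation}.
\end{proof}

\section{Asymptotic variance}\label{sec:asvar}

It remains to transfer Lemma \ref{lemma:concave} to the asymptotic variance. Formula \eqref{eq:principle} below is the known Dirichlet principle for the asymptotic variance (see \cite{huang-mao}); we include its short proof.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\pi(f)=0$ and $\|f\|_\pi=1$. Let $\lambda>1$. By \eqref{eq:gap}, the self-adjoint operator $P_\lambda$ has norm at most $1-\rho_\lambda<1$ on $L_0^2(\pi)$. Thus $h=\sum_{k\ge0}P_\lambda^kf$ converges, $(I-P_\lambda)h=f$, and $\angles{f|h}=\D_\lambda(h)>0$. With $C(\lambda)=1/\angles{f|h}$, we have
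\begin{equation}\label{eq:variance}
\var(P_\lambda,f)=2\angles{f|h}-1=\frac{2}{C(\lambda)}-1.
\end{equation}
For $g\in L_0^2(\pi)$, the Cauchy--Schwarz inequality for the form $\D_\lambda$ gives
$$
\angles{f|g}^2=\angles{(I-P_\lambda)h|g}^2\le\D_\lambda(h)\D_\lambda(g)=\D_\lambda(g)/C(\lambda),
$$
with equality at $g=C(\lambda)h$. Therefore
\begin{equation}\label{eq:principle}
C(\lambda)=\min\big\{\D_\lambda(g)\;:\;g\in L_0^2(\pi),\ \angles{f|g}=1\big\}.
\end{equation}

Every $g$ in \eqref{eq:principle} has $\|g\|_\pi\ge1$, and $g=f$ is allowed. So \eqref{eq:gap} gives $\rho_\lambda\le C(\lambda)\le1$, which by \eqref{eq:variance} is claim (\ref{item:bounds}).

By Lemma \ref{lemma:concave}, $C$ is a minimum of concave functions of $\lambda$, so it is concave. It is also strictly increasing: if $1<\lambda<\lambda'$ and $g$ is the minimiser at $\lambda'$, then $C(\lambda)\le\D_\lambda(g)<\D_{\lambda'}(g)=C(\lambda')$. The function $\Psi(c)=2/c-1$ is strictly decreasing and strictly convex on $(0,1]$. Hence $\var(P_\lambda,f)=\Psi(C(\lambda))$ is strictly decreasing, and for $\lambda\ne\lambda'$ and $\theta\in(0,1)$,
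\begin{align*}
\Psi\big(C(\theta\lambda+(1-\theta)\lambda')\big)&\le\Psi\big(\theta C(\lambda)+(1-\theta)C(\lambda')\big)\\
&<\theta\Psi\big(C(\lambda)\big)+(1-\theta)\Psi\big(C(\lambda')\big),
\end{align*}
because $C(\lambda)\ne C(\lambda')$. This is claim (\ref{item:convex}).
\end{proof}

\begin{remark}
The function $\log\Psi$ is also strictly decreasing and strictly convex on $(0,1]$, since its second derivative $c^{-2}-(2-c)^{-2}$ is positive for $c<1$. The last display therefore holds with $\log\Psi$ in place of $\Psi$, so that $\lambda\mapsto\var(P_\lambda,f)$ is in fact strictly \emph{log-convex} on $(1,\infty)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof is shorter than that of \cite{laitinen-vihola} for two reasons. The first is that Lemma \ref{lemma:maximum} separates the pool size from everything else: the target, the proposal and the test function enter only through the law of $U_1$. What is left is the classical fact that an expected maximum is concave in the sample size. This replaces Lemmas 12--14 of \cite{laitinen-vihola}, together with the algebraic identities, inequalities and equality cases in their Appendices C and D. It also gives more, for by \eqref{eq:moments},
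$$
\angles{g|P_Ng}=\int_0^{\|g\|_\pi^2}F(u)^{N-1}\,\ud u,\qquad g\in L_0^2(\pi),\quad N=1,2,\ldots
$$
The lag-one covariances thus form a completely monotone sequence in $N$, whether or not the weights are bounded. Their positivity, monotonicity and convexity are the cases of order zero, one and two.

The second reason concerns strictness. The Dirichlet form is only piecewise affine in $\lambda$, so the formula $\angles{f|h}=\sup_g[2\angles{f|g}-\D_\lambda(g)]$ does not by itself give strict convexity. In \cite[Appendix K]{laitinen-vihola}, this is resolved by showing that the maximiser is unique and differs for different $\lambda$. With \eqref{eq:principle}, strictness comes directly from the curvature of $c\mapsto1/c$, and the same formula gives both variance bounds.

\begin{thebibliography}{99}

\bibitem{andrieu-doucet-holenstein}
C.~Andrieu, A.~Doucet and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
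\emph{J. R. Stat. Soc. Ser. B}, 72(3):269--342, 2010.

\bibitem{andrieu-lee-vihola}
C.~Andrieu, A.~Lee and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24(2):842--872, 2018.

\bibitem{andrieu-vihola}
C.~Andrieu and M.~Vihola.
Establishing some order amongst exact approximations of MCMCs.
\emph{Ann. Appl. Probab.}, 26(5):2661--2696, 2016.

\bibitem{bertholom-douc-roueff}
F.~Bertholom, R.~Douc and F.~Roueff.
Theoretical comparison of independent-based samplers.
arXiv:2612.35556, 2026.

\bibitem{caracciolo-pelissetto-sokal}
S.~Caracciolo, A.~Pelissetto and A.~D. Sokal.
Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints.
\emph{J. Stat. Phys.}, 60:1--53, 1990.

\bibitem{huang-mao}
L.-J. Huang and Y.-H. Mao.
Variational formulas of asymptotic variance for general discrete-time Markov chains.
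arXiv:2012.13895, 2020.

\bibitem{laitinen-vihola}
P.~Laitinen and M.~Vihola.
Iterated sampling importance resampling with adaptive number of proposals.
arXiv:2512.00220, 2025.

\bibitem{maddison}
C.~J. Maddison.
A Poisson process model for Monte Carlo.
arXiv:1602.05986, 2016.

\bibitem{theis-ahmed}
L.~Theis and N.~Y. Ahmed.
Algorithms for the communication of samples.
In \emph{Proceedings of the 39th International Conference on Machine Learning}, PMLR 162:21308--21328, 2022.

\bibitem{tjelmeland}
H.~Tjelmeland.
Using all Metropolis--Hastings proposals to estimate mean values.
Technical report, Norwegian University of Science and Technology, 2004.

\end{thebibliography}

\end{document}
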